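# Rescaling instead of Refactoring — Modified Search Directions along the Whole Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the endgame of an interior point method for linear programming, the large weights in the normal equations grow by nearly a common factor, and an old preconditioner can be reused. We show that rescaling of this kind, together with rank-one updates, can replace refactorization along the whole central path. We assume exact real arithmetic and a well-centered feasible starting point. The cost is governed by a number $\Xi$ that counts the turns of the individual variables along the path. Up to a logarithm, $\Xi$ is at most the sum of their straight line complexities. For $m$ equations and $n$ variables, our deterministic algorithm finds an exact optimal solution in $O(\Xi\log^5 n)$ steps, each costing $O(mn)$ operations, like a simplex pivot. Up to logarithms, this removes a factor $\sqrt n$ from the known iteration bound in terms of that sum. We also show that the narrow neighborhood of the path can be traversed in $O(mn\log(n\bar\chi_A^*))$ segments, where $\bar\chi_A^*$ is the scale-invariant Stewart–Todd condition number.

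## 1. Introduction

Interior point methods for the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge 0,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

follow the central path. This consists of the positive solutions $x(\mu),z(\mu)$ of

$$Ax=b,\qquad A^Ty+z=c,\qquad XZe=\mu e.\tag{2}$$

Most of their work goes into linear systems with the matrix $A\Theta A^T$, where $\Theta=XZ^{-1}$. On the path,

$$\Theta_{ii}=x_i(\mu)^2/\mu=\mu/z_i(\mu)^2.\tag{3}$$

Karmarkar [10] avoided refactorization by making a rank-one update whenever an entry of $\Theta$ had changed appreciably. By (3), these updates continue even after $x_i$ or $z_i$ has settled, so their number grows without bound as $\mu\to0$.

Wang [19] observed that in the endgame the large entries of $\Theta$ change by nearly a common factor $\kappa$. He modified the search directions to make this factor exact, so that conjugate gradients could use an old factorization. His convergence analysis is for a fixed $\mu$. It does not say how many factorizations or updates are needed as $\mu$ decreases.

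In this article we answer that question for the whole path. Fix $0\le\varepsilon<\mu_0$ and let $\mathcal R=[\varepsilon,\mu_0]\setminus\{0\}$. A *schedule* divides $\mathcal R$, separately for each index $i$, into finitely many intervals called *pieces*. Adjacent pieces share a breakpoint, and each piece is marked *big* or *small*. The *held variable* $w_i$ is $x_i$ on a big piece and $z_i$ on a small piece. The *oscillation* of a piece is $\sup\ln w_i-\inf\ln w_i$ over it. We define

$$\text{cost}=\sum_{\text{pieces}}(1+\text{oscillation}),\qquad \Xi=\inf_{\text{schedules}}\text{cost}.\tag{4}$$

Thus $\Xi\ge n$. The length of a piece plays no role, and $\Xi$ is finite even for $\varepsilon=0$. Under the assumptions of §1.1 we prove the following.

- If big weights are rescaled by $\kappa$ and small weights by $1/\kappa$, then $O(\Xi\log^2n)$ individual corrections keep all weights accurate within a constant factor. On every instance, $\Omega(\Xi)-n$ corrections are necessary in this model.
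- The narrow neighborhood of the central path contains a polygonal curve with $O(\Xi)$ segments that traverses $\mathcal R$.
- After an $O(m^2n)$ initialization, no matrix needs to be factored. For $\varepsilon=0$, an exact optimal pair is found in $O(mn\,\Xi\log^5n)$ operations. No nondegeneracy is assumed.

We now review related work. Vavasis and Ye [18] gave an interior point method with $O(n^{3.5}\log(\bar\chi_A+n))$ iterations, where $\bar\chi_A$ is the constant of Stewart [16] and Todd [17]. Dadush, Huiberts, Natura, and Végh [5] improved this to $O(n^{2.5}\log n\log(\bar\chi_A^*+n))$.

The closest work is that of Allamigeon, Dadush, Loho, Natura, and Végh [2]. Their method takes $O(\sqrt n\log(n/\theta)\sum_i\mathrm{SLC}_\theta(f_i))$ iterations, with the straight line complexities defined in §5. It computes new projections at every iteration. Our pieces are a coordinatewise form of their polarized segments, and the eigenvalue count in Lemma 10 adapts their use of singular values. Dadush, Ma, Natura, and Végh [8] traverse each straight segment of a wide neighborhood in current matrix multiplication time. To our knowledge, neither the removal of the factor $\sqrt n$ nor the $O(mn)$ cost per step was known.

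Partial updating has been developed by Anstreicher [3], by Cohen, Lee, and Song [4], and by many others. Matrix multiplication time for every exponent is reported in [20]. These bounds grow with the requested accuracy. The preprint [21] reports a strongly polynomial algorithm with $O(nm^2+m^{50})$ operations. Our bound has low degree but depends on the instance. Our use of a basis of locally maximal volume comes from basis preconditioning [12, 15].

Section 2 introduces the search directions and analyzes the path. Section 3 describes the linear algebra, and §4 proves the main theorem. In §5 we bound $\Xi$ and compare the results. We conclude in §6.

### 1.1. Assumptions and Notations

We assume that

(A1) $A$ has full row rank and $1\le m<n$;

(A2) we are given $\mu_0>0$ and a primal-dual feasible pair $x^0,z^0>0$ with $\|x^0z^0/\mu_0-e\|\le1/2$;

(A3) arithmetic operations and comparisons on real numbers are exact and have unit cost.

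Products, quotients, and logarithms of vectors are componentwise, and $e$ is the vector of ones. Norms are Euclidean or spectral unless indicated. A capital letter such as $X$ denotes the diagonal matrix of the corresponding vector. All constants in $O(\cdot)$ are absolute.

If two pairs $(x,z)$ and $(x',z')$ satisfy the linear equations in (2), then

$$(x-x')^T(z-z')=0.\tag{5}$$

## 2. Modified search directions for the whole path

The algorithm keeps a positive estimate $d$ of $x(\mu)$, which need not satisfy $Ad=b$. It also keeps a partition of the indices into a big set $B$ and a small set $S$, and one stored number $v_i>0$ for each index. These define

$$\bar x_i(\mu)=\begin{cases}v_i,&i\in B,\\ \mu/v_i,&i\in S,\end{cases}\qquad\quad \bar\Theta(\mu)=\bar X(\mu)^2/\mu.$$

Dividing $\mu$ by $\kappa$ multiplies the big entries of $\bar\Theta$ by $\kappa$ and divides the small entries by $\kappa$.

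We apply the same rescaling to $d$ before computing a Newton direction. As in [13], the direction depends only on the scaling. Let $p$ be the shortest vector of the form $x/d-e$ with $Ax=b$. Let $q$ be the shortest vector of the form $dz/\mu-e$ with $z=c-A^Ty$. Then $p$ lies in the row space of $A\,\mathrm{diag}(d)$ and $q$ lies in its null space. Put

$$u(d,\mu)=p-q,\qquad\delta(d,\mu)=\|u(d,\mu)\|,\qquad\Delta(d,\mu)=\|\ln(d/x(\mu))\|.$$

The pair $d(e+u),\ (\mu/d)(e-u)$ satisfies the linear equations in (2). For every pair $(x,z)$ that satisfies them,

$$\delta(d,\mu)^2=\|p\|^2+\|q\|^2\le\|x/d-e\|^2+\|dz/\mu-e\|^2.\tag{6}$$

### 2.1. The theoretical algorithm

We maintain the invariant

$$\Delta(d,\mu)\le10^{-3},\qquad \tfrac12\le d_i/\bar x_i(\mu)\le2\quad\text{for all }i.\tag{7}$$

The rule for $B$ and $S$ is simple. When the variable being held has moved, we hold the complementary variable instead.

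**Algorithm 1 (Steps with modified search directions).**

```
Trial(μ'):
    Set λ = μ'/μ,  d'_i = d_i for i in B,  d'_i = λ d_i for i in S.
    Compute û with ‖û − u(d',μ')‖ ≤ δ(d',μ')/100.
    if (‖û‖ > 1/100) then reject and change nothing
    else
        Accept: set d ← d'(e + û) and μ ← μ'.
        for each i with d_i / x̄_i(μ) outside [1/2, 2]
            Switch i: move it to the other one of B and S,
            and reset v_i so that x̄_i(μ) = d_i.
    end if

Advance(μ'):
    Trial(μ').
    if (rejected) then Advance((μ + μ')/2); Advance(μ').
```

**Lemma 2.** *Write $u,\delta,\Delta$ for the values at $(d,\mu)$.*

*(a) If $\delta\le1/2$, then $\Delta\le3\delta$.*

*(b) If $\Delta\le1/4$, then $\delta\le2\Delta$.*

*(c) If $\delta<1$, then $\delta(d(e+u),\mu)\le\delta^2$.*

*Proof.* Let $r=x(\mu)/d$ and $s=\sqrt r-1/\sqrt r$. Equation (5) gives $(r-e-u)^T(1/r-e+u)=0$. Hence

$$\|s\|^2\le u^T(r-1/r)\le\delta\,\|s\|\sqrt{4+\|s\|^2}.$$

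Since $|\ln r_i|\le|s_i|$, we obtain $\Delta\le2\delta/\sqrt{1-\delta^2}$, which proves (a).

For (b), use the central pair in (6) and the bound $|\exp(t)-1|\le|t|\exp(|t|)$. For (c), apply (6) at $d(e+u)$ to the pair $d(e+u),(\mu/d)(e-u)$. The right side is $\|u^2\|^2\le\delta^4$. ∎

In an accepted trial, $\delta=\delta(d',\mu')\le1/99$. By Lemma 2(a) and (c), the new estimate satisfies

$$\Delta\le3\delta^2+\|\ln(e+\hat u)-\ln(e+u)\|\le3\delta^2+\delta/50<10^{-3}.\tag{8}$$

Thus Algorithm 1 preserves (7).

### 2.2. Variation of the central path

The oscillation of a piece bounds the range of $\ln w_i$, but it does not say how often $w_i$ moves up and down within that range. The next two lemmas control these movements for all indices together.

Let $\varphi(t)=\exp(-t)-1+t$. Taylor's formula for $|t|\le1$ and convexity for $|t|\ge1$ give

$$\varphi(t)\ge\tfrac13\min\{t^2,|t|\}.\tag{9}$$

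**Lemma 3.** *Let $\mu'=\lambda\mu$ with $0<\lambda<1$. Let $J$ be a set of $n-k$ indices. For each $i\in J$ choose $w_i$ to be $x_i$ or $z_i$, and put $t_i=\ln(w_i(\mu)/w_i(\mu'))$. Then*

$$\sum_{i\in J}\varphi(t_i)\le(1-\lambda)\Big(k+\sum_{i\in J}t_i\Big).$$

*Proof.* Let $\rho_i=\exp(-t_i)$ for $i\in J$, and $\rho_i=x_i(\mu')/x_i(\mu)$ otherwise. For each $i$, one of $x_i,z_i$ changes by the factor $\rho_i$ and the other by $\lambda/\rho_i$. Hence (5) becomes

$$\sum_{i=1}^n(\rho_i+\lambda/\rho_i-1-\lambda)=0.\tag{10}$$

Every term is at least $-(1-\sqrt\lambda)^2\ge-(1-\lambda)$. For $i\in J$ we have $\rho_i-1=\varphi(t_i)-t_i$ and $1/\rho_i-1\ge t_i$, so the term is at least $\varphi(t_i)-(1-\lambda)t_i$. Summing proves the lemma. ∎

The right side is linear in $t$, so it telescopes. Fix a schedule and call an interval $[\mu',\mu]\subseteq\mathcal R$ a *window*. For a window, let $J$ contain the indices $i$ for which it lies in a single piece, and let $w_i$ be the held variable of that piece. The *energy* of the window is $\sum_{i\in J}\min\{t_i^2,1\}$.

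**Lemma 4.** *For a schedule of cost $C$, any finite family of windows with disjoint interiors has total energy at most $3C$. This remains true if the oscillations in $C$ are measured only at the endpoints of these windows.*

*Proof.* Fill the gaps between the windows with further windows, so that they are consecutive. By Lemma 3 and (9), each window has $k+\sum_Jt_i\ge0$ and energy at most $3(k+\sum_Jt_i)$.

If $i\notin J$, the window contains a breakpoint of $i$ in its interior. The numbers $k$ therefore add up to at most the number of pieces. The windows inside one piece of $i$ are consecutive, so their numbers $t_i$ add up to at most the oscillation of that piece. ∎

**Lemma 5.** *Let a schedule have cost $C$, and let $0<\gamma\le1$. Then $\mathcal R$ can be divided into at most $4C/\gamma^2$ intervals, each lying in one piece of every index, such that $\|\ln w(\mu)-\ln w(\mu_a)\|\le\gamma$ on each interval, where $\mu_a$ is its upper end.*

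*Proof.* The breakpoints divide $\mathcal R$ into at most $C$ intervals. In each of them start at the upper end, decrease $\mu$ until the stated norm first equals $\gamma$, cut there, and repeat. Each cut closes a window of energy $\gamma^2$. By Lemma 4 there are at most $3C/\gamma^2$ cuts. ∎

**Theorem 6.** *For $0<\theta<1$ there is a polygonal curve with at most $32\,\Xi/\theta^2$ segments that contains, for every $\mu\in\mathcal R$, a feasible pair with $\|xz/\mu-e\|\le\theta$, and that stays in this neighborhood for $\mu>0$.*

*Proof.* Apply Lemma 5 with $C\le2\Xi$ and $\gamma=\theta/2$. Join the central pairs at the two ends of each interval $[\mu_b,\mu_a]$. If $\mu_b=0$, use a limit point of the path, which exists because the held variables are bounded above and away from zero.

Consider the point of this segment with $\mu=(1-\alpha)\mu_a+\alpha\mu_b>0$. Put $\rho_i=w_i(\mu_b)/w_i(\mu_a)$ and $\alpha'=\alpha\mu_b/\mu\in[0,1]$. Then

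$$x_iz_i/\mu=\big(1+\alpha(\rho_i-1)\big)\big(1+\alpha'(1/\rho_i-1)\big).$$

This number lies between $\rho_i$ and $1/\rho_i$. Hence $\|xz/\mu-e\|\le2\|\ln\rho\|\le\theta$. ∎

Next we show that a coarse schedule can be made fine at almost no cost. The proof uses the dyadic argument of the Rademacher–Menshov inequality, which is also used for lazy updating in [11].

**Theorem 7.** *For $0<\gamma\le1$ there is a schedule with $O(\gamma^{-2}\,\Xi\log^2n)$ pieces, each of oscillation at most $\gamma$.*

*Proof.* Take a schedule of cost $C\le2\Xi$ and apply Lemma 5 with $\gamma/8$. This gives $N\le256C/\gamma^2$ intervals, with upper ends $\mu_0>\mu_1>\dots>\mu_{N-1}$. Let $h=\lceil\log_2n\rceil$.

For each index $i$, scan these intervals in order and keep the old marks. Start a new piece at $\mu_j$ if $j$ is a multiple of $2^h$ or if $\mu_j$ is an old breakpoint of $i$. Otherwise start one if

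$$|\ln w_i(\mu_j)-\ln w_i(\mu_s)|>\gamma/4,\tag{11}$$

where $\mu_s$ is the upper end of the current piece. Every new piece has oscillation at most $2(\gamma/4+\gamma/8)<\gamma$. The first two rules start at most $N+n+C$ pieces in total.

Suppose that (11) starts a piece. Then $[\mu_j,\mu_s]$ lies in one old piece of $i$, and $j-s<2^h$. This window is a union of at most $2h$ nonoverlapping dyadic windows

$$[\mu_{(a+1)2^l},\ \mu_{a2^l}],\qquad 0\le l<h.$$

Over these windows, $\min\{|t_i|,1\}$ sums to at least $\gamma/4$. By the Cauchy–Schwarz inequality, $\min\{t_i^2,1\}$ sums to at least $\gamma^2/(32h)$.

Different pieces of the same index use different dyadic windows. By Lemma 4, the dyadic windows of each level $l$ have total energy at most $3C$. Hence (11) starts at most $96Ch^2/\gamma^2$ pieces. ∎

### 2.3. The number of switches and trials

**Theorem 8.** *Start at $\mu_0$ with (7). Consider any finite run made of accepted trials and of calls Advance$(\mu')$ with $\mu/2\le\mu'<\mu$, in which $\mu$ decreases within $\mathcal R$. Every call terminates. The total number of switches is $U=O(\Xi\log^2n)$, and the total number of rejected trials is $O((n+U)\log n)$.*

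*Proof.* Take the schedule of Theorem 7 with $\gamma=1/2$. Among the first two switches of an index within one of its pieces, one gives it the mark of that piece. From then on, within the piece,

$$|\ln(d_i/\bar x_i(\mu))|\le1/2+2\cdot10^{-3}<\ln2.$$

So there are at most two switches per piece, which bounds $U$.

Now consider a rejected trial from $\mu$ to $\mu'=\lambda\mu$. Define $t\in\mathbb R^n$ as in Lemma 3, with $w_i=x_i$ on $B$ and $w_i=z_i$ on $S$. The vectors $\ln(d'/x(\mu'))$ and $\ln(d/x(\mu))$ differ in component $i$ by $\pm t_i$. Rejection implies $\delta(d',\mu')>1/101$, so $\Delta(d',\mu')>1/202$ by Lemma 2(b). Therefore

$$\|t\|>1/300.\tag{12}$$

Lemma 3 with $k=0$ and (9) give $\min\{\|t\|_\infty,1\}\le3n(1-\lambda)$. At recursion depth $j$ we have $1-\lambda\le2^{-j}$. Thus (12) is possible only at depths $O(\log n)$, and every call terminates.

The marks used by the algorithm form a schedule on the range traversed, with at most $n+U$ pieces. At every iterate in one of these pieces, including its last, $w_i$ is within a factor $3$ of the value $v_i$ stored for that piece. Measured at the iterates, the cost of this schedule is at most $4(n+U)$.

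The rejected windows at a fixed recursion depth have disjoint interiors, and their endpoints are iterates. At most $U$ of them contain a switch in their interior. By (12), each of the others has energy at least $300^{-2}$. Lemma 4 bounds their number by $O(n+U)$. Summing over the depths completes the proof. ∎

The bound on switches is nearly optimal on every instance. Suppose that a diagonal matrix stays within a factor $K$ of $\Theta(\mu)$ on $\mathcal R$, and that each entry is proportional to $1/\mu$ or to $\mu$ between its corrections. By (3), the corrections define a schedule with all oscillations at most $\ln K$. So there are at least $\Xi/(1+\ln K)-n$ corrections.

## 3. Implementation

Rescaling changes all the weights at once. In general it does not multiply $A\bar\Theta A^T$ by a scalar, even approximately. We show that, in the coordinates of a suitable basis, it is close to a change of low rank.

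The linear algebra is kept at a reference value $\nu$ of the barrier parameter. Every trial will have $\nu/2\le\mu'\le\nu$. Let $D=\bar X(\nu)$, let $\mathcal I$ be a basis of $A$, and let $\mathcal N$ be its complement. We store the scaled simplex tableau

$$Q=D_{\mathcal I}^{-1}A_{\mathcal I}^{-1}AD,\qquad\bar b=D_{\mathcal I}^{-1}A_{\mathcal I}^{-1}b,\qquad\bar c=D(c-A^TA_{\mathcal I}^{-T}c_{\mathcal I})/\nu.$$

The rows are indexed by $\mathcal I$, and $Q=[I,\ G]$ up to the order of its columns. In the variables $\tilde x=D^{-1}x$ and $\tilde z=Dz/\nu$, the linear equations in (2) read

$$\tilde x_{\mathcal I}=\bar b-G\tilde x_{\mathcal N},\qquad\tilde z_{\mathcal N}=\bar c_{\mathcal N}+G^T\tilde z_{\mathcal I}.\tag{13}$$

After every change of $D$, we pivot on entries of $Q$ that exceed $2$ in absolute value until

$$|Q_{ij}|\le2\quad\text{for all }i,j.\tag{14}$$

Each pivot more than doubles $|\det(A_{\mathcal I}D_{\mathcal I})|$, so this process ends.

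When $\mu=\nu$, invariant (7) places the scaled central pair in $[1/3,3]$ componentwise. By (13) and (14), all entries of the tableau are then at most $6n$ in absolute value.

Replacing $\nu$ by $\lambda\nu$ acts on the tableau as follows.

- The *growing entries* are divided by $\lambda$. They are $Q_{ij}$ for $i\in S,\ j\in B$, together with $\bar b_i$ for $i\in S$ and $\bar c_j$ for $j\in B$.
- The *shrinking entries* are multiplied by $\lambda$. They are $Q_{ij}$ for $i\in B,\ j\in S$.
- All other entries stay fixed.

Let $g_+$ and $g_-$ be the largest absolute values of the growing and shrinking entries, with an empty maximum equal to zero. We call the case $\lambda=1/2$ a *halving*. Set

$$\eta=10^{-4}n^{-2},\qquad L_0=\lceil\log_2(12n/\eta)\rceil.$$

When both kinds of entries are small, we may take a step of any length that keeps them small.

**Lemma 9.** *Suppose that $\mu=\nu$, that (7) and (14) hold, and that $g_-\le\eta$.*

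*(a) If $0<\lambda<1$ and $g_+\le\lambda\eta$, then Trial$(\lambda\mu)$ is accepted.*

*(b) If $g_+=0$, a strictly complementary optimal pair can be computed with $O(\log n)$ trials and $O(mn)$ further operations.*

*Proof.* Let $\tilde x,\tilde z$ be the scaled central pair at $\nu$, and let $\tilde d=D^{-1}d$.

(a) Replacing $\nu$ by $\lambda\nu$ changes every tableau entry by at most $\eta$. We can restore (13) by changing each entry of $\tilde x_{\mathcal I}$ and $\tilde z_{\mathcal N}$ by at most $4n\eta$. In the new scaling, the trial vector $d'$ is again represented by $\tilde d$. For the corrected pair, each of the two norms on the right of (6) is at most $1.1\cdot10^{-3}+8n^{3/2}\eta\le2\cdot10^{-3}$. Thus $\delta(d',\lambda\mu)\le3\cdot10^{-3}$, and the trial is accepted.

(b) Repeat Trial$(\mu)$ without making switches. By (8) and Lemma 2(b), each repetition is accepted and divides $\Delta$ by at least $10$. After $O(\log n)$ repetitions we have $\Delta\le\eta$. Then $\tilde d$ and $1/\tilde d$ are componentwise within $6\eta$ of $\tilde x$ and $\tilde z$.

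Define a scaled pair $x',z'$ as follows. Put $x'_j=\tilde d_j$ on $\mathcal N\cap B$ and $x'_j=0$ on $\mathcal N\cap S$. Put $z'_i=1/\tilde d_i$ on $\mathcal I\cap S$ and $z'_i=0$ on $\mathcal I\cap B$. Complete the pair by (13).

Since $g_+=0$, we get $x'_S=0$ and $z'_B=0$. By (14) and $g_-\le\eta$, the entries of $x'_B$ and $z'_S$ are within $12n\eta<1/3$ of those of $\tilde x_B$ and $\tilde z_S$. They are therefore positive. ∎

For the analysis of halvings, fix a positive integer $\ell=O(\log n)$ such that

$$\zeta:=6n^22^{-\ell}\le\min\Big\{\frac1{8n^5},\ \frac1{8nL_0}\Big\}.$$

**Lemma 10.** *Consider a run with $U$ switches in which $\nu$ only decreases. To each halving one can assign an integer $k\ge0$ such that the halving changes $Q$ by a matrix of rank at most $k$ plus a matrix of norm at most $\zeta$. These integers satisfy $\sum k\le2\ell(m+U)$.*

*Proof.* Let $M_B=A_BD_B^2A_B^T$ and $M_S=A_SD_S^2A_S^T$. For an integer $j$, let $\iota(j)$ be the number of positive eigenvalues of $M_B-4^jM_S$. Put

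$$\Psi=\sum_{j=-\ell+1}^{\ell}\iota(j)\in[0,2\ell m].$$

A switch changes each of these matrices by rank at most one, so it changes $\Psi$ by at most $2\ell$. Pivots do not affect $\Psi$, and decreasing $\nu$ cannot decrease it. A halving replaces $\iota(j)$ by $\iota(j-1)$. It therefore increases $\Psi$ by

$$k:=\iota(-\ell)-\iota(\ell),$$

evaluated before the halving. This proves the bound on $\sum k$.

Let $\pi_1,\dots,\pi_m\in[0,1]$ be the eigenvalues of $(M_B+M_S)^{-1}M_B$. Then $\iota(j)$ counts those with $\pi>4^j(1-\pi)$. So all but at most $k$ of them satisfy $\pi(1-\pi)\le4^{-\ell}$.

Let $\Pi$ be the diagonal indicator matrix of $B$. Put $Y=(QQ^T)^{-1/2}Q$ and $F=Y\Pi(I-Y^TY)$. The matrix $Y\Pi Y^T$ has the eigenvalues $\pi_1,\dots,\pi_m$, and

$$FF^T=Y\Pi Y^T-(Y\Pi Y^T)^2.$$

Hence $F$ has at most $k$ singular values above $2^{-\ell}$.

Let $E$ consist of the columns of the $n\times n$ identity indexed by $\mathcal I$, and let $W=I-EQ$. We have $QE=I$, $QW=0$, and $\Pi E=E\Pi_{\mathcal I}$. Therefore

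$$Q\Pi-\Pi_{\mathcal I}Q=Q\Pi W=(QQ^T)^{1/2}FW.$$

By (14), $\|Q\|\le2n$ and $\|W\|\le3n$. Thus this matrix is within $\zeta$ of a matrix of rank at most $k$.

Its nonzero entries are the growing entries of $Q$ and the negatives of the shrinking entries. So the halving changes $Q$ by $(I-\frac12\Pi_{\mathcal I})(Q\Pi-\Pi_{\mathcal I}Q)$, which proves the claim. ∎

The preconditioner consists of an approximation $\tilde G$ to $G$ and the inverse of $I+\tilde G\tilde G^T$. A rank-one change of $\tilde G$ changes the latter matrix by rank at most two and keeps it positive definite. The Sherman–Morrison–Woodbury formula then updates the inverse in $O(mn)$ operations.

A switch rescales one row or column of $G$. In a pivot, we let the entering and leaving indices exchange positions. Then $G$ changes by a rank-one matrix together with one row and one column.

**Algorithm 11 (Updating the preconditioner).**

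```
After a switch or a pivot:
    Add the change of G to G̃, in at most three rank-one terms.
After a halving:
    Apply Gram–Schmidt with column pivoting to the change of G,
    until every residual column has norm at most τ = 1/(2n²).
    Add the extracted rank-one terms to G̃.
After a decrease of ν as in Lemma 9(a):
    Leave G̃ unchanged.
After every n-th decrease of ν:
    Replace G̃ by G, one row at a time.
```

**Lemma 12.** *Starting from $\tilde G=G$, Algorithm 11 keeps $\|G-\tilde G\|\le1/2$. At a halving, Gram–Schmidt extracts at most $2k$ terms. Every trial can be carried out with $O(1)$ preconditioned conjugate gradient iterations and $O(mn)$ operations, apart from the updates caused by its switches.*

*Proof.* Switches and pivots leave $G-\tilde G$ unchanged. A halving adds at most $\sqrt n\,\tau$ to its norm, and a step from Lemma 9(a) adds at most $n\eta$. Both are at most $1/(2n)$, which proves the first claim.

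The change of $G$ in a halving has norm at most $2n$. Suppose that Gram–Schmidt makes $2k+1$ steps. The chosen columns then span a volume greater than $\tau^{2k+1}$. This volume is at most the product of the $2k+1$ largest singular values. By Lemma 10 that product is at most $(2n\zeta)^k\zeta\le\tau^{2k+1}$, a contradiction.

For a trial, put $T=D^{-1}\mathrm{diag}(d')$, whose diagonal lies in $[1/5,3]$. Let $N$ be the null space basis of $Q$ with basic rows $-G$ and nonbasic rows $I$. Then $p=TQ^T\xi$ and $q=T^{-1}N\xi'$, where

$$(QT^2Q^T)\,\xi=\bar b-QTe,\qquad(N^TT^{-2}N)\,\xi'=N^T\big((\nu/\mu')\bar c-T^{-1}e\big).$$

We precondition these systems by $I+\tilde G\tilde G^T$ and $I+\tilde G^T\tilde G$. The inverse of the second matrix is $I-\tilde G^T(I+\tilde G\tilde G^T)^{-1}\tilde G$, so each iteration costs $O(mn)$.

Since $\|G-\tilde G\|\le1/2$ and $\|Q^T\xi\|\ge\|\xi\|$, the norm of $[I,\tilde G]^T\xi$ lies between $1/2$ and $3/2$ times that of $Q^T\xi$. The same argument applies to $N$. Both preconditioned systems therefore have condition number $O(1)$.

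The energy norm errors in $\xi$ and $\xi'$ equal the Euclidean errors in $p$ and $q$. Starting from zero, $O(1)$ iterations reduce both relative errors to $1/200$. This gives the required $\hat u$. ∎

## 4. Combined algorithm

**Algorithm 13 (Interior point algorithm without refactorization).**

```
Initialize d ← x⁰ and μ ← μ₀. Repeat d ← d(e + u(d,μ)) four times.
Set B ← {1,…,n}, S ← ∅, v ← d, ν ← μ.
Choose a basis by Gram–Schmidt with column pivoting on AD.
Form the tableau, G̃ = G, and the inverse of I + G̃G̃ᵀ.
(From here on, maintain (14) by pivots and G̃ by Algorithm 11.)

repeat                                              (one stage)
    if (g₋ ≤ η and g₊ = 0) then return the pair of Lemma 9(b).
    if (g₋ ≤ η and g₊ < η) then                     (a jump)
        Set ν ← max{μ g₊/η, ε} and rescale the tableau.
        Trial(ν).
        if (μ = ε) then return d.
    end if
    Advance(max{μ/2, ε}).
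    if (μ = ε) then return d.
    Set ν ← μ and rescale the tableau.              (a halving)
end repeat
```

**Theorem 14.** *Assume (A1)–(A3), and let $0\le\varepsilon<\mu_0$. Algorithm 13 returns a strictly complementary optimal pair or, if $\varepsilon>0$, possibly a vector $d$ with $\Delta(d,\varepsilon)\le10^{-3}$ instead.*

*After an $O(m^2n)$ initialization it performs no refactorization. It makes $O(\Xi\log^2n)$ switches, and $O(\Xi\log^5n)$ trials, pivots, and rank-one changes of $\tilde G$. The total number of operations is*

$$O(mn\,\Xi\log^5n).$$

*The algorithm does not need to know $\Xi$.*

*Proof.* By (A2) and (6), $\delta(x^0,\mu_0)\le1/2$. By Lemma 2, the four initial steps give $\Delta\le3\cdot2^{-16}$, so (7) holds. Jumps are accepted by Lemma 9(a). The output is correct by (7) and Lemma 9(b).

Consider any initial part of the run that ends with a stage. Let it contain $U$ switches, $V$ pivots, and $H$ halvings. Theorem 8 gives $U=O(\Xi\log^2n)$.

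We first bound $H$ in terms of $U$ and $V$. Call a stage *quiet* if it ends with a halving and contains no switch or pivot. At the start of every stage, $g_-\le2$ and $g_+\le6n$. After $L_0$ consecutive quiet stages, $g_-\le\eta$. If the next stage is quiet, the jump rule ensures that $g_+\ge\eta$ before its halving. Each quiet stage at least doubles $g_+$. So $2L_0$ consecutive quiet stages would give $g_+\ge12n$, which is impossible. Hence

$$H\le2L_0(1+U+V).\tag{15}$$

A jump that does not end the run makes $g_+=\eta$, and only a switch or pivot can decrease $g_+$. So there are at most $1+U+V$ jumps.

To bound $V$, we use the potential

$$\Phi=\ln\det(QQ^T)=\ln\det(AD^2A^T)-2\ln|\det(A_{\mathcal I}D_{\mathcal I})|.$$

All singular values of $Q$ are at least $1$, so $\Phi\ge0$. The potential behaves as follows.

- Initially $\Phi\le m\ln n$. Indeed, in the trapezoidal factor from pivoted Gram–Schmidt, each entry is bounded in absolute value by the pivot of its row. Hadamard's inequality gives the claim.
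- A pivot decreases $\Phi$ by more than $\ln4$.
- A switch changes one entry of $D$ by a factor in $[1/5,5]$, so it changes $\Phi$ by $O(1)$.
- A jump changes $Q$ by at most $n\eta$ in norm, so it increases $\Phi$ by at most $2mn\eta\le2\cdot10^{-4}$.
- A halving increases $\Phi$ by at most $2k\ln(4n)+2m\zeta$. Indeed, the new matrix $Q'$ has norm at most $4n$, and Lemma 10 gives $\sigma_{j+k}(Q')\le\sigma_j(Q)+\zeta$ for its singular values in decreasing order.

By (15) and the choice of $\zeta$, we have $2m\zeta H\le(1+U+V)/2$. Adding the changes and using Lemma 10, we obtain

$$V\ln4\le m\ln n+O(U)+4\ell(m+U)\ln(4n)+0.51\,(1+U+V).$$

Thus $V=O((m+U)\log^2n)$. By (15) and $\Xi\ge n$, it follows that $H=O(\Xi\log^5n)$. Since $\Xi$ is finite by Lemma 15 below, the algorithm stops.

A call of Advance with $r$ rejections makes $2r+1$ trials. By Theorem 8, the number of trials is therefore $O(H+(n+U)\log n)$. By Lemmas 10 and 12, the number of rank-one changes is $O(U+V+\sum k+H+1)$, where the last two terms cover the periodic replacement of $\tilde G$.

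Each trial, pivot, switch, rescaling, Gram–Schmidt step, and rank-one change costs $O(mn)$. The initialization costs $O(m^2n)$, which is $O(mn\,\Xi)$. ∎

## 5. Complexity results

### 5.1. Bounds on Ξ

Let $x^*$ be a basic optimal solution of (1). Following [2], put

$$f_i(g)=\max\{x_i:\ Ax=b,\ x\ge0,\ c^Tx\le c^Tx^*+g\}.$$

This function is finite by (A2), and it is concave and nondecreasing. For $0<\theta\le1$, the *straight line complexity* $\mathrm{SLC}_\theta(f_i)$ is the least number of pieces of a continuous piecewise linear function between $\theta f_i$ and $f_i$ on $[0,n\mu_0]$.

Let $\bar\chi_A=\sup_\Theta\|A^T(A\Theta A^T)^{-1}A\Theta\|$, taken over positive diagonal $\Theta$. Let $\bar\chi_A^*$ be its infimum over positive column scalings of $A$.

The next lemma translates known estimates into our notation. The argument for (b) follows [2], and the circuit argument for (c) follows [6].

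**Lemma 15.** *Assume (A1) and (A2).*

*(a) If $\varepsilon>0$, then $\Xi\le n(1+\ln(2n\mu_0/\varepsilon))$.*

*(b) For all $\varepsilon\ge0$ and $0<\theta\le1$, we have $\Xi\le2(1+\ln(4n/\theta))\sum_i\mathrm{SLC}_\theta(f_i)$.*

*(c) For all $\varepsilon\ge0$, we have $\Xi=O(mn\log(n\bar\chi_A^*))$.*

*Proof.* (a) Equation (10) gives $\lambda/(2n)\le\rho_i\le2n$. Use one piece for each index.

(b) We first note that

$$f_i(n\mu)/(2n)\le x_i(\mu)\le f_i(n\mu).\tag{16}$$

The upper bound holds because the central pair has duality gap $n\mu$. For the lower bound, every $x$ admitted in the definition of $f_i(n\mu)$ satisfies $z(\mu)^Tx\le2n\mu$.

Suppose that $\theta f_i\le\alpha+\beta g\le f_i$ on an interval. Recall that $f_i$ is nondecreasing and, by concavity, $f_i(g)/g$ is nonincreasing. If $\beta\le0$, then $f_i$ varies by a factor at most $1/\theta$ there. If $\alpha\le0$, the same holds for $f_i(g)/g$. Otherwise split the interval at $g=\alpha/\beta$. Then $f_i$ varies by a factor at most $2/\theta$ below this point, and $f_i(g)/g$ does so above it. By (16), we obtain at most two pieces, each of oscillation at most $\ln(4n/\theta)$.

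(c) A circuit is a nonzero vector of minimal support in the null space of $A$. Let $\Gamma$ be the largest ratio between the absolute values of two nonzero entries of a circuit. We use two published facts. First, $\Gamma\le\bar\chi_A$ [5]. Second, every null vector is a sum of at most $n$ circuits whose nonzero entries agree with it in sign [14].

Fix $i$. Consider the circuits $h$ with $h_i=1$ that are feasible directions at $x^*$, so that $c^Th\ge0$. Put

$$\alpha_h=\min\{x_j^*:h_j<0\},\qquad\beta_h=1/c^Th,\qquad F_i(g)=\max\Big\{x_i^*,\ \max_h\min\{\alpha_h,\beta_hg\}\Big\},$$

where $\alpha_h$ or $\beta_h$ may be infinite. They cannot both be infinite, since $f_i$ is finite.

A step of length $\min\{\alpha_h,\beta_hg\}/\Gamma$ from $x^*$ along $h$ is feasible and costs at most $g$. Thus $f_i\ge F_i/\Gamma$.

Conversely, let $x$ attain $f_i(g)$ and decompose $x-x^*$ as above. Adding any one term to $x^*$ gives a feasible point. So every term has nonnegative cost, and hence cost at most $g$. A term with positive $i$-th entry has the form $sh$, with $s\le\Gamma\alpha_h$ and $s\le\beta_hg$. Thus $f_i\le(n+1)\Gamma F_i$.

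Since $x^*$ is basic, $\alpha_h$ takes at most $m+1$ values. For each value, only the largest $\beta_h$ matters. At every $g>0$, therefore, either $F_i(g)$ equals one of at most $m+1$ constants or $F_i(g)/g$ does. Both functions are monotone. So $(0,\infty)$ is covered by at most $2m+2$ intervals, on each of which one of them is constant.

By (16), the corresponding pieces have oscillation at most $\ln(2n(n+1)\Gamma^2)$. Finally, column scaling multiplies $x_i(\mu)$ and $z_i(\mu)$ by constants and leaves $\Xi$ unchanged. We may therefore replace $\bar\chi_A$ by $\bar\chi_A^*$. ∎

Taking $\varepsilon=0$ in Theorems 6 and 14 gives the following.

**Corollary 16.** *Assume (A1)–(A3). Algorithm 13 finds an exact optimal pair in*

$$O\Big(mn\log^5n\cdot\min\Big\{\inf_{0<\theta\le1}\log(n/\theta)\sum_i\mathrm{SLC}_\theta(f_i),\ \ mn\log(n\bar\chi_A^*)\Big\}\Big)$$

*operations. For any fixed radius in $(0,1)$, the narrow neighborhood of the central path can be traversed from $\mu_0$ to an optimal pair in $O(mn\log(n\bar\chi_A^*))$ segments, for all $b$, $c$, and $\mu_0$.*

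### 5.2. Comparison with earlier algorithms

Up to logarithms, the number of steps is smaller by a factor $\sqrt n$ than the bound of [2], and each step costs $O(mn)$. The graph of $f_i$ is traced by a shadow vertex simplex run for the objectives $x_i$ and $c^Tx$. Taking $\theta=1$, our total work is thus within a polylogarithmic factor of these $n$ runs on a dense tableau.

In terms of the constraint matrix alone, the factor $n^{3.5}$ of [18] and $n^{2.5}$ of [5] becomes $mn$. When $m$ is proportional to $n$, the framework of Dadush, Natura, and Végh [9] takes about $n^{\omega+2}\log(n\bar\chi_A^*)$ operations, where $\omega$ is the current exponent of matrix multiplication. Our bound is $n^4\log(n\bar\chi_A^*)$ up to logarithms, with classical arithmetic. This is the count that $\omega=2$ would give in their bound.

Our bound is not the best in every regime. When many indices turn at the same values of $\mu$, the method of [8] can be faster. For low accuracy, the methods of [4, 20] can be faster. Also, Theorem 6 and the examples of [1] show that $\Xi$ can be exponential in $n$, so our bound is not strongly polynomial.

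## 6. Conclusion

We have shown that the rescaling idea of the endgame can be used from the first iteration to the exact solution. In exact arithmetic and from a well-centered start, each trial needs a bounded number of conjugate gradient iterations, and the preconditioner is maintained by rank-one changes alone. The number of changes is controlled by the turns of the individual variables and stays bounded as $\mu\to0$. The main tool is Lemma 4, which turns a bound on the ranges of the held variables into a bound on their total squared movement.

The algorithm stores a dense tableau, and we report no numerical experiments. We have not analyzed rounding errors or the sizes of intermediate numbers. The latter question is treated for algorithms based on straight line complexity in [7].
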